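# ASYNCHRONOUS STOCHASTIC APPROXIMATION WITH SWITCHING TOPOLOGIES: SHARP ERROR BOUNDS AND LIMITS AT THE CRITICAL HORIZON

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies consensus algorithms with step-size $\mu$, random state-dependent computation times, and a topology driven by a Markov chain with transition matrix $I+\varepsilon Q$. Yin, Yuan, and Wang proved weak convergence to a switched ordinary differential equation (ODE) over $O(1/\mu)$ steps. We assume smooth coefficients, bounded computation times, a spanning tree in every regime, and noises that are independent across agents, and we obtain two results. (1) Under a summable mixing and averaging condition, the expected maximal distance to the ODE over $n$ steps, truncated at one, is $O(\mu\sqrt n+\mu\varepsilon n)$, uniformly in $n$, $\mu$, and $\varepsilon$. Neither term can be improved in general. (2) For finite-state Markov noise and aperiodic clocks, and under nondegeneracy and nonexplosion conditions, we identify the limit as $\mu,\varepsilon\to0$ at the horizon $n\asymp1/(\mu(\mu+\varepsilon))$. The consensus value follows a switching diffusion if $\varepsilon=O(\mu^2)$, a diffusion if $\mu^2\ll\varepsilon=O(\mu)$, and a noise-induced ODE if $\mu\ll\varepsilon$.

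**Key words.** asynchronous algorithm, stochastic approximation, consensus, regime switching, error bound, diffusion limit

**AMS subject classifications.** 60F17, 62L20, 93E15

## 1. Introduction

This paper asks how long an asynchronous consensus algorithm follows its limit differential equation, and what replaces that equation afterwards. Each agent reads the state of the network, computes a correction during a random time, and then applies it. Meanwhile the other agents keep moving and the topology may change.

Distributed algorithms of this kind were analyzed by Tsitsiklis, Bertsekas, and Athans [16] and by Kushner and Yin [10, 11]. Yin, Yuan, and Wang [18] added Markovian topologies. Their main theorem [18, Theorem 3.4] states that, for $\varepsilon=\mu$, the interpolated iterates converge weakly on each fixed interval to the solution of

$$\dot x^i=\frac{[M(\alpha(t))x]^i}{\pi^i(x,\alpha(t))},\qquad i\le r,\tag{1.1}$$

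where $\pi^i$ is the mean computation time of agent $i$. That theorem has no rate, and slow and fast chains are treated separately.

Other work on asynchronous or delayed stochastic approximation gives almost sure convergence for decreasing steps [3, 19], or quantitative estimates around a unique attracting point [1, 20]. Equation (1.1), however, has a whole line of equilibria. For consensus algorithms, Huang [7] treats decreasing steps, and Preciado, Tahbaz-Salehi, and Jadbabaie [14] study the random limit of noiseless averaging. Cen, Srivastava, and Leonard [4] compute the steady-state disagreement of linear dynamics on Markov switching graphs, after projecting out the motion along the consensus line.

The closest long-time result is Katzenberger's theorem [9] on systems forced onto a manifold of equilibria, which Li, Wang, and Arora [12] applied to stochastic gradient descent. There the forcing vector field is fixed and its limit map is deterministic. Here the limit map is random and depends on the future of the switching process.

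The standing assumptions are smooth coefficients, bounded computation times, rooted topologies, and independence of the agents' noises. Our contributions are as follows.

1. Theorem 3.5 compares the iterates pathwise with (1.1), in one inequality for all horizons and all ratios $\varepsilon/\mu$. Under Cesàro averaging alone it recovers the limit of [18]. Under summable mixing and bounded partial sums of the mean errors, it gives the rate $\mu\sqrt n+\mu\varepsilon n$. For $\varepsilon=O(\mu)$, the range of validity thus grows from $O(\mu^{-1})$ steps to $o(\mu^{-2})$ steps.
2. Theorem 4.1 identifies the limit at the horizon where this bound stops being small. It requires finite-state Markov noise, aperiodic clocks, nondegeneracy, and nonexplosion. The coefficients are explicit in terms of the limit map of (1.1).
3. Examples show that both terms of the bound are needed. In particular, centered noise can push the entire network in one direction when it is correlated with the computation times.

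Several ideas are borrowed. Following the limit of the noiseless dynamics goes back to [10, 16] for linear averaging and to [9] for nonlinear flows. The correctors are of the kind used in [2, 6], in the Cesàro form of [17]. The additional ingredients are estimates on the limit map that are uniform over switching paths, and one exact identity that removes delays, clock fluctuations, and noise correlation together.

Section 2 sets up the algorithm. Section 3 proves the error bound, and section 4 treats the critical horizon. Section 5 contains examples, and section 6 lists what remains open. An appendix collects the averaging facts for the Markov chain.

## 2. Formulation

For $x\in\mathbb R^r$, write $|x|=\max_i|x^i|$ and $\operatorname{osc}(x)=\max_ix^i-\min_ix^i$. A prime denotes transpose, and $\mathbb 1$ is the vector of ones. The positive constants $K$ and $\gamma$ may change from line to line. They may depend on the model and on $x_0$, but not on $\mu$, $\varepsilon$, $n$, $N$, or the switching path.

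Let $x_n\in\mathbb R^r$ be the state at time $n$, with $x_0$ deterministic, and let $\alpha_n\in\mathcal M=\{1,\dots,m_0\}$ be the regime. Agent $i$ starts its $j$th cycle at time $\tau^i_j$, where $\tau_0^i=0$. It reads $(x,\iota)=(x_{\tau^i_j},\alpha_{\tau^i_j})$, which determines a correction and a computation time,

$$G^i_j=[M(\iota)x]^i+h^i_j(x,\iota,\zeta^i_j),\qquad Y^i_j=\mathsf Y^i_j(x,\iota,\zeta^i_j,U^i_j)\in\{1,\dots,L\}.\tag{2.1}$$

Here $\zeta^i_j$ is noise, the $U^i_j$ are independent and uniform on $[0,1]$, and all functions are measurable. The $i$th coordinate is constant during the cycle, and

$$\tau^i_{j+1}=\tau^i_j+Y^i_j,\qquad x^i_{\tau^i_{j+1}}=x^i_{\tau^i_j}+\mu G^i_j,\qquad 0<\mu\le1.\tag{2.2}$$

Put $\pi^i_j(x,\iota,z)=\int_0^1\mathsf Y^i_j(x,\iota,z,u)\,du$. We use the following conditions.

**(A1)** The chain $\alpha_n$ has a fixed initial law and transition matrix $I+\varepsilon Q$. The generator $Q=(q_{\iota\ell})$ is irreducible with stationary distribution $\nu$, and $0\le\varepsilon\max_\iota|q_{\iota\iota}|\le1/2$. The chain, the sequences $\zeta^1,\dots,\zeta^r$, and the array $U$ are mutually independent.

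**(A2)** Each $M(\iota)$ is a generator, and some node can be reached from every node along edges $i\to l$ with $M_{il}(\iota)>0$. The mean computation times $\pi^i(\cdot,\iota):\mathbb R^r\to[1,L]$ are of class $C^2$.

Define

$$A(x,\iota)=\operatorname{diag}\big(1/\pi^i(x,\iota)\big)M(\iota),\qquad f(x,\iota)=A(x,\iota)x,$$

$$g^i_j(x,\iota)=h^i_j(x,\iota,\zeta^i_j)-\big[\pi^i_j(x,\iota,\zeta^i_j)-\pi^i(x,\iota)\big]f^i(x,\iota).$$

Thus $g^i_j$ is the mean of $G^i_j-Y^i_jf^i$ over $U^i_j$. Let $\mathcal B=\{x:|x|\le|x_0|+2\}$, and let $\|\cdot\|$ be the $C^1(\mathcal B)$ norm, maximized over $\iota$.

**(A3)** The functions $h^i_j$ and $\pi^i_j$ are $C^1$ in $x$, and
$$\sup_{i,j}E\big(\|h^i_j(\cdot,\cdot,\zeta^i_j)\|^2+\|\pi^i_j(\cdot,\cdot,\zeta^i_j)\|^2\big)<\infty.$$

Let $E^i_j$ denote conditioning on $\zeta^i_0,\dots,\zeta^i_j$. The quality of averaging is measured by

$$\Omega_N=1+\sup_{i,j}\max_{m\le N}\Big(E\Big\|\sum_{k=1}^mE^i_jg^i_{j+k}\Big\|^2\Big)^{1/2}.\tag{2.3}$$

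*Remark* 2.1. (a) The algorithm of [18] corresponds to
$$h^i_j=[(M_j(\iota)-M(\iota))x]^i+[W_j(\iota)\xi^i_j]^i+\widehat W^i_j(x,\iota,\tilde\zeta^i_j),\qquad \zeta^i_j=(\xi^i_j,\tilde\zeta^i_j).$$
We index the time-varying coefficients by the agent's own counter, which is the index along which they must average.

(b) Suppose each $\zeta^i$ is $\phi$-mixing. Serfling's inequality [15], whose Cauchy–Schwarz proof also applies to Banach-valued variables, gives $E\|E^i_jg^i_{j+k}-Eg^i_{j+k}\|^2\le4\phi(k)E\|g^i_{j+k}\|^2$. Hence $\Omega_N=o(N)$ if $\phi(k)\to0$ and the Cesàro averages of $Eg^i_j$ tend to zero uniformly in the starting index. Moreover, $\sup_N\Omega_N<\infty$ if $\sum_k\phi^{1/2}(k)<\infty$ and the $Eg^i_j$ have bounded partial sums.

(c) We require more smoothness than [18], and we use throughout the independence across agents that [18] imposes for its error analysis. On the other hand, we need no growth condition, only second moments of the noise, and no irreducibility of $M(\iota)$.

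Finally, set $\alpha^\mu(t)=\alpha_{\lfloor t/\mu\rfloor}$ and $x^\mu(t)=x_{\lfloor t/\mu\rfloor}$. Let $X^\mu$ solve

$$\dot X^\mu(t)=f(X^\mu(t),\alpha^\mu(t)),\qquad X^\mu(0)=x_0.\tag{2.4}$$

## 3. Asymptotic properties up to the critical horizon

### 3.1. Basic properties

Let $\mathcal A$ be the set of measurable paths $a$ from $[0,\infty)$ into the probability vectors on $\mathcal M$, identified when equal almost everywhere. Convergence in $\mathcal A$ means convergence of $\int_0^ta(s)\,ds$ for every $t$. This makes $\mathcal A$ compact and metrizable.

Regimes are identified with unit vectors, and $A$ and $f$ are extended linearly in their second argument. Write $X(t;x,a)$ for the solution of $\dot X=f(X,a(t))$ starting at $x$. Note that $|A(x,\iota)z|\le K\operatorname{osc}(z)$.

The first lemma is a standard consensus estimate; compare [13].

**Lemma 3.1.** *Assume* (A2). *For any $a\in\mathcal A$ and any measurable $y(\cdot)$, the transition matrix $\Pi(t,s)$ of $\dot z=A(y(t),a(t))z$ is stochastic, and*
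$$\operatorname{osc}(\Pi(t,s)z)\le Ke^{-\gamma(t-s)}\operatorname{osc}(z).$$

*Proof.* Let $q=\max_{i,\iota}|M_{ii}(\iota)|$. Then $A+qI$ is entrywise nonnegative and $A\mathbb 1=0$, so $\Pi$ is stochastic. The Peano–Baker series also gives
$$\Pi(s+1,s)\ge e^{-q}\Big(I+\int_s^{s+1}(A+qI)\,dt\Big).$$
Some regime $\iota$ has weight at least $1/m_0$ on $[s,s+1]$. Therefore $\Pi(s+1,s)\ge\delta_0(I+\mathsf E_\iota)$, where $\mathsf E_\iota$ is the adjacency matrix of that regime and $\delta_0>0$ is a constant.

Among $m_0(r-1)$ consecutive unit intervals, one regime is selected at least $r-1$ times. The corresponding product dominates $\delta_0^{m_0(r-1)}(I+\mathsf E_\iota)^{r-1}$, which has a positive column by (A2). A stochastic matrix with a column bounded below by $\delta$ contracts $\operatorname{osc}$ by the factor $1-\delta$. ∎

**Lemma 3.2.** *Assume* (A2). *The solution $X(t;x,a)$ stays in $[\min_ix^i,\max_ix^i]^r$ and converges to a point $\Phi(x,a)\mathbb 1$. The convergence is exponentially fast, uniformly for $a\in\mathcal A$ and bounded $x$. The map $\Phi$ is $C^2$ in $x$, and $X(t;\cdot,\cdot)$, $\Phi$, $\nabla\Phi$, and $\nabla^2\Phi$ are continuous on $\mathbb R^r\times\mathcal A$. Moreover,*

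$$\Phi\big(X(t;x,a),a(t+\cdot)\big)=\Phi(x,a),\tag{3.1}$$

*and $p(c,a):=\nabla\Phi(c\mathbb 1,a)$ is a probability vector for each $c\in\mathbb R$.*

*Proof.* Lemma 3.1 gives the invariance of the cube and $|\dot X|+\operatorname{osc}(X)\le Ke^{-\gamma t}$. Hence the limit exists and (3.1) holds.

Consider a linear equation $\dot z=A(X,a)z+F_1(t)z+F_2(t)$ with $|F_1|+|F_2|\le Ke^{-\gamma t}$ and bounded initial value. Since $\Pi$ is stochastic, Gronwall's inequality bounds $z$. Variation of constants and Lemma 3.1 then give $\operatorname{osc}(z)+|\dot z|\le Ke^{-\gamma t}$, with a smaller $\gamma$.

The first derivatives of $X$ in $x$ solve such an equation, because $\nabla f(x,\iota)=A(x,\iota)+O(\operatorname{osc}x)$. So do the second derivatives, because on bounded sets
$$|\nabla^2f(x,\iota)[z_1,z_2]|\le K\big(|z_1|\operatorname{osc}z_2+|z_2|\operatorname{osc}z_1+|z_1||z_2|\operatorname{osc}x\big).$$
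Thus $X(t;\cdot,a)$ converges in $C^2$ on bounded sets, uniformly in $a$.

If $(x_n,a_n)\to(x,a)$, the solutions and their first two derivatives are equi-Lipschitz in $t$. Their integral equations are linear in $a_n$, so every locally uniform limit solves the equations for $(x,a)$. Uniqueness gives continuity at finite $t$, and the uniform convergence extends it to $t=\infty$.

Finally, $\nabla X(t;c\mathbb 1,a)$ is a stochastic matrix whose rows converge to $p(c,a)'$. ∎

The next lemma gives a perturbation bound whose constant does not grow with time.

**Lemma 3.3.** *Assume* (A2). *Let $y(\cdot)$ be measurable on $[0,T]$ with $|y|\le|x_0|+3$, and let $a\in\mathcal A$. Put*
$$S(t)=y(t)-x_0-\int_0^tf(y(s),a(s))\,ds,$$
$$S^*=\sup_{t\le T}|S(t)|,\qquad\Phi^*=\sup_{t\le T}|\Phi(y(t),a(t+\cdot))-\Phi(x_0,a)|.$$
*Then $\sup_{t\le T}|y(t)-X(t;x_0,a)|\le K(S^*+\Phi^*)$, with $K$ independent of $T$.*

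*Proof.* Let $e=y-X$ and $z=e-S$. Then $z(0)=0$ and
$$\dot z=A(y,a)z+A(y,a)S+[A(y,a)-A(X,a)]X.$$
The last term is at most $K|e|\operatorname{osc}(X)\le Ke^{-\gamma t}|e|$. With $I(t)=\int_0^te^{-\gamma s}|e(s)|\,ds$, Lemma 3.1 gives

$$\operatorname{osc}e(t)\le KS^*+KI(t),\qquad|e(t)|\le K(1+t)S^*+KI(t).\tag{3.2}$$

Fix $t$, and abbreviate $\Phi=\Phi(\cdot,a(t+\cdot))$ and $b=e^1(t)$. Lemma 3.2 implies $|\nabla\Phi(x)'\mathbb 1-1|\le K\operatorname{osc}(x)$ on bounded sets. Hence
$$|\Phi(X+b\mathbb 1)-\Phi(X)-b|\le Ke^{-\gamma t}|b|.$$
Also $|y-X-b\mathbb 1|\le\operatorname{osc}e$. By (3.1),
$$|b|\le\Phi^*+K\operatorname{osc}e(t)+Ke^{-\gamma t}|b|.$$

For $t$ beyond a constant $T_1$, absorb the last term and use the first bound in (3.2). For $t\le T_1$, use the second bound. In both cases $|e(t)|\le K(S^*+\Phi^*)+KI(t)$. Since $e^{-\gamma t}$ is integrable, Gronwall's inequality completes the proof. ∎

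### 3.2. A corrected sequence

At time $k$, let $j=j(i,k)\le k$ be the cycle that agent $i$ is executing, so that $\tau^i_j\le k<\tau^i_{j+1}$. Let $R^i_k=\tau^i_{j+1}-k$ be its remaining time, and put $\chi_k=I_{\{\alpha_{k+1}\ne\alpha_k\}}$.

Let $\mathcal F_k$ be generated by the *entire* chain $\alpha$ and by the variables $(\zeta^i_j,U^i_j)$ of all cycles begun by time $k$. Then $x_{k+1}$ is $\mathcal F_k$-measurable.

The event $\{j(i,k)=j_i\text{ for all }i\}$ depends only on $\alpha$ and on the variables of cycles $0,\dots,j_i$ of each agent $i$. By (A1), the variables drawn at time $k+1$ are therefore conditionally independent across agents given $\mathcal F_k$. Each new noise value has its conditional law given that agent's earlier noise, and each new $U$ is uniform and independent of it.

Suppose that $v^i_j$ and $\tilde v^i_j$ are random functions of $(x,\iota)$, determined by $\zeta^i_0,\dots,\zeta^i_j$, such that

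$$E^i_j\big(g^i_{j+1}+v^i_{j+1}\big)=v^i_j+\tilde v^i_j.\tag{3.3}$$

With $j=j(i,k)$, define
$$u^i_k=G^i_j-R^i_kf^i(x_k,\alpha_k)+v^i_j(x_k,\alpha_k),\qquad y_k=x_k+\mu u_k,$$
$$w^i_k(x,\iota)=v^i_j(x,\iota)-(R^i_k-1)f^i(x,\iota).$$

**Lemma 3.4.** *As long as $x_0,\dots,x_{k+1}$ lie in a set on which* (3.3) *holds,*

$$y_{k+1}=y_k+\mu f(y_k,\alpha_k)+\mu d_{k+1}+\mu\rho_{k+1},\tag{3.4}$$

*where*
$$d^i_{k+1}=I_{\{R^i_k=1\}}\big[G^i_{j+1}+(v^i_{j+1}-v^i_j-\tilde v^i_j-Y^i_{j+1}f^i)(x_{k+1},\alpha_{k+1})\big],$$
$$\begin{aligned}\rho^i_{k+1}={}&f^i(x_k,\alpha_k)-f^i(y_k,\alpha_k)+w^i_k(x_{k+1},\alpha_{k+1})-w^i_k(x_k,\alpha_k)\\&+I_{\{R^i_k=1\}}\tilde v^i_j(x_{k+1},\alpha_{k+1}).\end{aligned}$$
*Given $\mathcal F_k$, the coordinates of $d_{k+1}$ are independent and centered.*

*Proof.* If $R^i_k>1$, then $x^i$ and $j$ are unchanged and $R^i$ decreases by one. Thus
$$u^i_{k+1}-u^i_k=f^i(x_k,\alpha_k)+w^i_k(x_{k+1},\alpha_{k+1})-w^i_k(x_k,\alpha_k).$$
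If $R^i_k=1$, the increment $\mu G^i_j$ of $x^i$ cancels the same term in $\mu u^i_k$, while $R^i_{k+1}=Y^i_{j+1}$ and $w^i_k=v^i_j$. Both cases give (3.4). The last assertion follows from (3.3) and the description of the new draws. ∎

Two consequences will be used repeatedly. Define
$$a_k=\alpha^\mu(\mu k+\cdot),\qquad C_k=\Phi(y_k,a_k),\qquad\psi_k=X(\mu;y_k,a_k),\qquad p_k=\nabla\Phi(\psi_k,a_{k+1}).$$
All four are $\mathcal F_k$-measurable. While $y_k$ stays in a bounded set, (3.1) and (3.4) give

$$\begin{aligned}C_{k+1}-C_k&=\Phi(y_{k+1},a_{k+1})-\Phi(\psi_k,a_{k+1}),\\y_{k+1}-\psi_k&=\mu(d_{k+1}+\rho_{k+1})+O(\mu^2\operatorname{osc}y_k).\end{aligned}\tag{3.5}$$

For $y(t)=y_{\lfloor t/\mu\rfloor}$ and $a=\alpha^\mu$, the function $S$ of Lemma 3.3 satisfies

$$S(t)=\mu u_0+\mu\sum_{k<\lfloor t/\mu\rfloor}(d_{k+1}+\rho_{k+1})+O(\mu).\tag{3.6}$$

### 3.3. Convergence and error bounds

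**Theorem 3.5.** *Under* (A1)–(A3), *there is a constant $K$ such that, for all admissible $\mu,\varepsilon$ and all $n,N\ge1$,*

$$E\Big[1\wedge\max_{k\le n}|x_k-X^\mu(\mu k)|\Big]\le K\,\Omega_N\,\mu\Big(\sqrt n+\varepsilon n+\frac nN\Big).\tag{3.7}$$

*Proof.* Let $\delta=\Omega_N\mu(\sqrt n+\varepsilon n+n/N)$. We may assume $\delta\le1$, and then $\Omega_N^2\mu^2n\le\delta$.

(a) *Correctors and localization.* On $\mathcal B$, take
$$v^i_j=\sum_{l=1}^N\Big(1-\frac lN\Big)E^i_jg^i_{j+l},\qquad\tilde v^i_j=\frac1N\sum_{l=1}^NE^i_jg^i_{j+l}.$$
A shift of the summation index verifies (3.3). Since $v^i_j=N^{-1}\sum_{m<N}\sum_{l\le m}E^i_jg^i_{j+l}$, both $\|v^i_j\|$ and $N\|\tilde v^i_j\|$ have $L^2$ norm at most $\Omega_N$.

With $j=j(i,k)$, set
$$\Lambda_k=1+\sum_i\big(\|h^i_j(\cdot,\cdot,\zeta^i_j)\|+\|v^i_j\|+N\|\tilde v^i_j\|\big).$$
Each cycle occupies at most $L$ instants, and $j(i,k)\le k$. Hence

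$$E\sum_{k\le n}\Lambda_k^2\le K\Omega_N^2n,\qquad E\sum_{k\le n}\Lambda_k\le K\Omega_Nn,\qquad\mu E\max_{k\le n}\Lambda_k\le K\delta.\tag{3.8}$$

Let $\sigma=n\wedge\min\{k:x_{k+1}\notin\mathcal B\}$, which is a stopping time. For $k\le\sigma$, there is a constant $K_1$ such that $|u_k|\le K_1\Lambda_k$ and $|x_{k+1}-x_k|\le K_1\mu\Lambda_k$. The event
$$H=\Big\{K_1\mu\max_{k\le n}\Lambda_k\le1\Big\}$$
satisfies $P(H^c)\le K\delta$. On $H$, we have $|y_k|\le|x_0|+3$ for $k\le\sigma$.

(b) *Remainders.* For $k<\sigma$, we have $|d_{k+1}|\le K(\Lambda_k+\Lambda_{k+1})$. On $H$ we also have
$$|\rho_{k+1}|\le K\big(\mu\Lambda_k^2+\chi_k\Lambda_k+\Lambda_k/N\big).$$
The variable $\Lambda_k$ depends on the chain only through $\alpha_0,\dots,\alpha_k$, so $E\chi_k\Lambda_k\le K\varepsilon E\Lambda_k$. Therefore (3.8) yields

$$E\,I_H\sum_{k<\sigma}\big(\mu|\rho_{k+1}|+\mu^2|d_{k+1}|^2+\mu^2\big)\le K\delta.\tag{3.9}$$

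(c) *Martingale terms.* The sums of $\mu d_{k+1}I_{\{k<\sigma\}}$ and of $\mu p_k'd_{k+1}I_{\{k<\sigma,\,|y_k|\le|x_0|+3\}}$ are martingales. By Doob's inequality and (3.8), their expected maxima are at most $K\mu\Omega_N\sqrt n\le K\delta$.

Apply Lemma 3.3 on $[0,\mu\sigma]$. Equations (3.6) and (3.9) give $EI_HS^*\le K\delta$. On $H$, the quantity $\mu|\rho_{k+1}|$ is bounded, so (3.5) and Taylor's formula give
$$C_{k+1}-C_k=\mu p_k'd_{k+1}+O\big(\mu|\rho_{k+1}|+\mu^2|d_{k+1}|^2+\mu^2\big).$$
In addition, $|C_0-\Phi(x_0,\alpha^\mu)|\le K\mu\Lambda_0$. By (3.1), $\Phi(y(t),\alpha^\mu(t+\cdot))$ differs from $C_{\lfloor t/\mu\rfloor}$ by $O(\mu)$. Hence $EI_H\Phi^*\le K\delta$. Lemma 3.3 and (3.8) now imply
$$E\,I_H\max_{k\le\sigma}|x_k-X^\mu(\mu k)|\le K\delta.$$

(d) *Removal of the stopping.* On $H\cap\{\sigma<n\}$ we have $|x_\sigma|>|x_0|+1$, whereas $|X^\mu|\le|x_0|$. The error at time $\sigma$ then already exceeds one. The left side of (3.7) is thus at most $P(H^c)+K\delta\le K\delta$. ∎

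For $0\le\lambda<\infty$, let $a^\lambda$ be the continuous-time chain with generator $\lambda Q$ and the initial law of $\alpha_0$. Let $a^\infty$ be the constant path $\nu$.

**Corollary 3.6.** *Assume* (A1)–(A3). *In* (a) *and* (c), *let $\mu,\varepsilon\to0$ with $\varepsilon/\mu\to\lambda\in[0,\infty]$.*

(a) *If $\Omega_N=o(N)$, then $\sup_{t\le T}|x^\mu(t)-X^\mu(t)|\to0$ in probability for each $T$. Moreover, $x^\mu\Rightarrow X(\cdot;x_0,a^\lambda)$, jointly with $\alpha^\mu\Rightarrow a^\lambda$.*

(b) *If $\sup_N\Omega_N<\infty$, then for every $T\ge1$,*
$$E\Big[1\wedge\sup_{t\le T}|x^\mu(t)-X^\mu(t)|\Big]\le K\big(\sqrt{\mu T}+\varepsilon T\big).$$

(c) *If $\sup_N\Omega_N<\infty$, $t_\mu\to\infty$, and $(\mu+\varepsilon)t_\mu\to0$, then $x^\mu(t_\mu)\Rightarrow\Phi(x_0,a^\lambda)\mathbb 1$.*

*Proof.* Take $n=\lceil T/\mu\rceil$ in (3.7). For (a), let $\mu,\varepsilon\to0$ and then $N\to\infty$. For (b), let $N\to\infty$ first. The weak limits in (a) and (c) follow from Lemmas 3.2 and A.1(a). ∎

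*Remark* 3.7. Part (a) with $\lambda=1$ is the conclusion of [18, Theorem 3.4]. Part (c) shows that the agreed value is $\Phi(x_0,a^\lambda)$, which is generally random. The identification of this value with the initial average in [18, Corollary 3.7] needs an additional balance condition; see Example 5.1.

## 4. Slowly and rapidly varying chains at the critical horizon

### 4.1. The limit equations

To identify second-order effects, we specialize the noise.

**(A4)** Each $\zeta^i$ is an irreducible finite Markov chain with transition matrix $P_i$ and stationary law $\varpi_i$. Brackets $\langle\cdot\rangle$ denote averages in $z$ under $\varpi_i$.

- The functions $h^i_j=h^i$ and $\mathsf Y^i_j=\mathsf Y^i$ do not depend on $j$, and $\langle h^i\rangle=0$ and $\langle\pi^i_0\rangle=\pi^i$.
- The functions $h^i$ and $\kappa^i(l\mid x,\iota,z)=P(\mathsf Y^i(x,\iota,z,U)=l)$ are $C^1$ in $x$.
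- For every $c\in\mathbb R$ and $\iota$, the following *frozen chain* is aperiodic on its unique recurrent class. It moves from $(z,R)$ to $(z,R-1)$ if $R>1$, and from $(z,1)$ to $(\bar z,l)$ with probability $P_i(z,\bar z)\kappa^i(l\mid c\mathbb 1,\iota,\bar z)$.

The last condition holds, for example, if $P_i$ is aperiodic and $\kappa^i(1\mid\cdot)>0$.

Now $g^i_j=g^i(\cdot,\cdot,\zeta^i_j)$ with $\langle g^i\rangle=0$. Let $\hat g^i$ be the centered solution of $\hat g^i=P_i(g^i+\hat g^i)$, and define $\hat h^i$ from $h^i$ in the same way. Then $\hat g^i=\hat h^i$ at $x=c\mathbb 1$. Since $\sum_{k=1}^mP_i^kg^i=\hat g^i-P_i^m\hat g^i$, condition (A4) implies (A3) and $\sup_N\Omega_N<\infty$.

Evaluating all functions at $(c\mathbb 1,\iota)$ unless otherwise shown, set

$$\begin{aligned}\Sigma^i(c,\iota)&=\frac{\langle(h^i)^2+2h^i\hat h^i\rangle}{\pi^i},&\theta^i(c,\iota)&=\frac{\langle\pi^i_0\,(h^i+\hat h^i)\rangle}{\pi^i},\\\beta^i(c,\iota)&=\frac{\langle h^i\,\partial_i\hat g^i\rangle}{\pi^i}-[A\theta]^i,&\Gamma^i(c,\iota,\ell)&=\frac{\langle\pi^i_0\,[\hat h^i(c\mathbb 1,\ell,\cdot)-\hat h^i]\rangle}{\pi^i}.\end{aligned}\tag{4.1}$$

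Here $\Sigma^i$ is the long-run noise variance per unit time, and $\theta^i$ is the mean correction still to come. The vector $\Gamma$ is the mean bias caused by one switch.

Let $E^\lambda_\iota$ denote expectation when $a$ is the chain with generator $\lambda Q$ started at $\iota$. For $\lambda=\infty$, take $a\equiv\nu$. With $p=p(c,a)$ and $\Phi_{ii}=\partial_i^2\Phi(c\mathbb 1,a)$, define

$$\begin{aligned}V_\lambda(c,\iota)&=\sum_i\Sigma^i(c,\iota)\,E^\lambda_\iota(p^i)^2,\\b_\lambda(c,\iota)&=\sum_iE^\lambda_\iota\big[p^i\beta^i(c,\iota)+\tfrac12\Phi_{ii}\Sigma^i(c,\iota)\big],\\e_\lambda(c,\iota)&=\sum_{\ell\ne\iota}q_{\iota\ell}\,(E^\lambda_\ell p)'\,\Gamma(c,\iota,\ell).\end{aligned}\tag{4.2}$$

A bar denotes the average over $\iota$ under $\nu$. Let $\mu,\varepsilon\to0$ in one of three ways. In each case we specify a time scale $\eta$ and a scalar process $C$. The Brownian motion $B$ is independent of the chain and of $C(0)$.

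**(S) Slow switching:** $\varepsilon/\mu^2\to\lambda_0\in[0,\infty)$ and $\eta=\mu^2$. Let $\tilde\alpha$ have generator $\lambda_0Q$ and the initial law of $\alpha_0$. Then
$$dC=b_0(C,\tilde\alpha)\,ds+\sqrt{V_0(C,\tilde\alpha)}\,dB,\qquad C(0)=\Phi(x_0,a^0),\quad a^0\equiv\tilde\alpha(0).$$

**(M) Moderate switching:** $\varepsilon/\mu^2\to\infty$, $\varepsilon/\mu\to\lambda\in[0,\infty)$, and $\eta=\mu^2$. Then
$$dC=\big[\bar b_\lambda(C)+\lambda\bar e_\lambda(C)\big]ds+\sqrt{\bar V_\lambda(C)}\,dB,\qquad C(0)=\Phi(x_0,a^\lambda).$$

**(F) Fast switching:** $\varepsilon/\mu\to\infty$ and $\eta=\mu\varepsilon$. Then
$$\dot C=\bar e_\infty(C),\qquad C(0)=\Phi(x_0,a^\infty).$$

**Theorem 4.1.** *Assume* (A1), (A2), (A4), *and one of* (S), (M), (F). *In cases* (S) *and* (M), *assume that all $\Sigma^i(c,\iota)$ are positive. Suppose that $C$ does not explode. Then*

$$\Big(\Phi(x_0,\alpha^\mu),\ \big(x_{\lfloor s/\eta\rfloor}-X^\mu(\mu\lfloor s/\eta\rfloor)\big)_{s\ge0}\Big)\Rightarrow\Big(C(0),\ \big((C(s)-C(0))\mathbb 1\big)_{s\ge0}\Big)\tag{4.3}$$

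*in $\mathbb R\times D([0,\infty):\mathbb R^r)$. In particular, $x_{\lfloor s/\eta\rfloor}\Rightarrow C(s)\mathbb 1$ for every $s>0$.*

*Remark* 4.2. (a) The coefficients are continuous, and $V_\lambda\ge\min_i\Sigma^i/r$. A scalar equation with continuous drift and continuous positive variance has a weak solution up to explosion, unique in law [8, Theorem 5.5.15]. In case (S), this applies between the jumps of $\tilde\alpha$. In case (F), the drift is $C^1$.

(b) If $h^i$ and $\kappa^i$ do not depend on $x$, the coefficients do not depend on $c$, so there is no explosion.

(c) With one regime, unit computation times, and white noise, (4.2) reduces to Katzenberger's formula [9].

### 4.2. Proof of Theorem 4.1

Use Lemma 3.4 with $v^i_j=\hat g^i(\cdot,\cdot,\zeta^i_j)$ and $\tilde v^i_j=0$. Fix $s_0>0$ and $c_*>|x_0|+2$, and redefine
$$\sigma=\lfloor s_0/\eta\rfloor\wedge\min\{k:|C_k|>c_*\ \text{or}\ |x_k|>c_*+2|x_0|+1\}.$$
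Constants may now depend on $s_0$ and $c_*$. Up to $\sigma$, the variables $u_k$ and $d_k$ are bounded, and $|\rho_{k+1}|\le K(\mu+\chi_k)$.

Put $\omega_k=\mu^2+\mu\chi_k$. In all three cases, $E\sum_{k<s_0/\eta}\omega_k\le K$.

**Step 1. The disagreement stays small.** Let
$$\Delta=\sup\{|S(t)-S(t_1)|:t,t_1\le\mu\sigma,\ |t-t_1|\le1\}.$$
Fix $\delta>0$ and a block of at most $2/\mu$ indices. Azuma's inequality and the exponential Markov inequality give
$$P\Big(\mu\Big|\sum d_{k+1}I_{\{k<\sigma\}}\Big|>\delta\Big)\le2re^{-\delta^2/(K\mu)},\qquad P\Big(\mu\sum\chi_k>\delta\Big)\le e^{-(\delta-K\varepsilon)/\mu}.$$
There are only polynomially many blocks in $1/\mu$. By (3.6), $\Delta\to0$ in probability.

On $[t,t+1]$, the function $z(s)=y(s)-S(s)+S(t)$ solves $\dot z=A(y,\alpha^\mu)(z+S(s)-S(t))$. Thus $|y(s)-\Pi(s,t)y(t)|\le K\Delta$. Iterating and using Lemma 3.1, we obtain

$$\operatorname{osc}(y_k)\le Ke^{-\gamma\mu k}+K\Delta,\qquad k\le\sigma.\tag{4.4}$$

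For $\mu k\le T$, Gronwall's inequality gives $|y_k-X^\mu(\mu k)|\le K_T(\Delta+\mu)$. By (3.1), the same bound holds for $|C_k-C_0|$. For $\mu k\ge T$, use (4.4), the inequality $|y_k-C_k\mathbb 1|\le\operatorname{osc}y_k$, and $|X^\mu(\mu k)-C_0\mathbb 1|\le Ke^{-\gamma T}+K\mu$. Letting $\mu\to0$ and then $T\to\infty$ shows that

$$\max_{k\le\sigma}\big|x_k-X^\mu(\mu k)-(C_k-C_0)\mathbb 1\big|\to0\quad\text{in probability}.\tag{4.5}$$

In particular, with probability tending to one, $\sigma<\lfloor s_0/\eta\rfloor$ implies $|C_\sigma|>c_*$.

**Step 2. Expansion of the consensus value.** Fix $N\ge L$. Call $k$ *regular* if $\mu k\ge(\mu+\varepsilon)^{-1/2}$ and $\alpha_{k-N}=\dots=\alpha_k$. By the Markov property,

$$E\sum_{k<s_0/\eta}\omega_kI_{\{k\text{ not regular}\}}\le K(\mu+\varepsilon)^{1/2}+KN\varepsilon\to0.\tag{4.6}$$

Let $Z_k=(\zeta^i_{j(i,k)},R^i_k)_{i\le r}$. Consider a regular $k<\sigma$, and write $c=C_k$, $\iota=\alpha_k$, and $\ell=\alpha_{k+1}$. In this step, $o(1)$ is uniform over such $k$ and tends to zero in probability.

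By (4.4), the points $x_{k-N},\dots,x_{k+1}$, $y_k$, and $\psi_k$ all equal $c\mathbb 1+o(1)$. Every cycle in progress began in regime $\iota$. Consequently,
$$u^i_k=h^i+\hat h^i+o(1),\qquad x^l_{k+1}-x^l_k=\mu I_{\{R^l=1\}}(h^l+o(1)),$$
with the functions evaluated at $(c\mathbb 1,\iota,Z_k)$. Recall that $f(c\mathbb 1,\iota)=0$ and $\nabla f(c\mathbb 1,\iota)=A(c\mathbb 1,\iota)$. Lemma 3.4 therefore gives
$$\rho_{k+1}=\mu F+\chi_kJ+o(1)(\mu+\chi_k),\qquad E[d_{k+1}d_{k+1}'\mid\mathcal F_k]=\operatorname{diag}(D^i)+o(1)+O(\chi_k),$$
where
$$\begin{aligned}F^i&=-[A(h+\hat h)]^i+\sum_lI_{\{R^l=1\}}h^l\big[\partial_l\hat g^i-(R^i-1)A_{il}\big],\\J^i&=\hat h^i(c\mathbb 1,\ell,z^i)-\hat h^i(c\mathbb 1,\iota,z^i),\\D^i&=I_{\{R^i=1\}}\big[P_i(h^i+\hat h^i)^2-(\hat h^i)^2\big].\end{aligned}$$

Expand (3.5) to second order, using the uniform continuity of $\nabla^2\Phi$. For regular $k$,
$$C_{k+1}-C_k=\mu p_k'(d_{k+1}+\rho_{k+1})+\tfrac12\mu^2d_{k+1}'\nabla^2\Phi(\psi_k,a_{k+1})d_{k+1}+o(1)\omega_k.$$
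For every $k<\sigma$, we have $|C_{k+1}-C_k-\mu p_k'd_{k+1}|\le K\omega_k$. Replacing the quadratic terms by their conditional means costs a martingale of variance at most $K\mu^4/\eta\to0$.

Let $\mathsf M_m=\mu\sum_{k<m}p_k'd_{k+1}$, and let $\mathsf V_m$ be its predictable quadratic variation. Using (4.6), we obtain, uniformly in $m\le\sigma$,

$$\begin{aligned}C_m&=C_0+\mathsf M_m+\sum_{k<m}\Big\{\mu^2\Big[p'F+\frac12\sum_i\Phi_{ii}D^i\Big]+\mu\chi_kp'J\Big\}+o(1),\\\mathsf V_m&=\mu^2\sum_{k<m}\sum_i(p^i)^2D^i+o(1).\end{aligned}\tag{4.7}$$

Here $p$ and $\Phi_{ii}$ are evaluated at $(C_k,a_{k+1})$.

**Step 3. Averaging the clocks and the noise.** The frozen chain of agent $i$ has stationary law
$$\mathsf m^i(z,R)=\frac{\varpi_i(z)}{\pi^i}\sum_{l\ge R}\kappa^i(l\mid c\mathbb 1,\iota,z).$$
Thus $\mathsf m^i(z,1)=\varpi_i(z)/\pi^i$, and the $z$-marginal is $\varpi_i\pi^i_0/\pi^i$. Let $\mathsf m_{c,\iota}$ be the product of these laws.

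Under $\mathsf m_{c,\iota}$, the terms with $l\ne i$ in the sum defining $F^i$ have mean zero, by independence and $\langle h^l\rangle=0$. For $l=i$, the factor $R^i-1$ vanishes when $R^i=1$. The means of $F$, $J$, and $D^i$ are therefore $\beta$, $\Gamma$, and $\Sigma^i$.

We claim that these means may be substituted in (4.7). Each centered summand has the form
$$\omega'_k\Psi(C_k,\alpha_k,\alpha_{k+1},a_{k+1},Z_k),$$
where $\omega_k'$ is $\mu^2$ or $\mu\chi_k$, and $\Psi$ is continuous with mean zero under $\mathsf m_{c,\iota}$.

Fix $\delta>0$. Replace $C_k$ by $C_{k-N}$, and retain only regular $k$ with $k-N<\sigma$ and $\operatorname{osc}x_{k-N}\le\delta$. By (4.4) and (4.6), this changes the partial sums up to $\sigma$ by $o(1)$. The selection is $\mathcal F_{k-N}$-measurable, as are all arguments of $\Psi$ except $Z_k$.

For a retained index, each of the $N$ transitions leading to $Z_k$ is within $K(\delta+N\mu)$, in total variation, of the frozen transition at $(C_{k-N},\alpha_k)$. By aperiodicity, continuity, and compactness, the frozen $N$-step laws are within some $\delta_N\to0$ of stationarity, uniformly in $|c|\le c_*$. Hence
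$$|E[\Psi\mid\mathcal F_{k-N}]|\le K\big(N(\delta+N\mu)+\delta_N\big).$$

After these conditional means are subtracted, the sum splits into $N$ martingales according to $k$ modulo $N$. Their total variance is at most $KE\sum\omega_k^2\le K\mu$. Letting $\mu\to0$, then $\delta\to0$, and then $N\to\infty$ proves the claim.

**Step 4. Tightness and characterization of the limit.** Put $C^\mu(s)=C_{\lfloor s/\eta\rfloor\wedge\sigma}$. The martingale $\mathsf M$ has jumps $O(\mu)$, and $\mathsf V$ increases by at most $K\eta$ per step. The remaining increments are bounded by $K\omega_k$. By Lemma A.1, $\sum_{k<s/\eta}\omega_k$ converges uniformly in probability to a linear function. Thus $C^\mu$ is tight, with continuous limits.

We may therefore freeze $C^\mu$ on a fine partition of $[0,s_0]$ and apply Lemma A.1(b) or (c) to the averaged sums. This gives, uniformly in $s\le s_0$ and in probability,
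$$C^\mu(s)=C_0+\mathsf M_{\lfloor s/\eta\rfloor\wedge\sigma}+\int_0^{s\wedge\eta\sigma}\mathsf b\,du+o(1),\qquad\mathsf V_{\lfloor s/\eta\rfloor\wedge\sigma}=\int_0^{s\wedge\eta\sigma}\mathsf v\,du+o(1).$$
Here $\mathsf b$ and $\mathsf v$ are the drift and variance in (S), (M), or (F). They are evaluated at $C^\mu(u)$ and, in case (S), at $\alpha_{\lfloor u/\eta\rfloor}$. In case (F), all sums with weight $\mu^2$ vanish because $\mu^2/\eta\to0$.

Let $\varphi$ be smooth with compact support in $(-c_*,c_*)$. By Taylor's formula and the last sentence of Step 1,
$$\varphi(C^\mu(s))-\int_0^s\big(\mathsf b\,\partial\varphi+\tfrac12\mathsf v\,\partial^2\varphi\big)\,du$$
is an $L^2$-bounded martingale plus a term tending to zero in probability. The displayed expression is bounded, so that term also tends to zero in $L^1$.

The whole chain is $\mathcal F_0$-measurable. Hence every limit point solves the stated martingale problem until it leaves $(-c_*+1,c_*-1)$, conditionally on $\tilde\alpha$ in case (S). Lemmas 3.2 and A.1 identify its initial law.

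By Remark 4.2(a) and uniqueness for the stopped martingale problem [5, Theorem 4.6.1], the limit agrees in law with $C$ up to this exit time. Since $C$ does not explode, we can let $c_*\to\infty$. Now (4.5) and $C_0=\Phi(x_0,\alpha^\mu)+O(\mu)$ give (4.3). The last assertion follows from Lemma 3.2, since $\mu/\eta\to\infty$. ∎

## 5. Illustrative examples

All examples have two agents.

*Example* 5.1 (the term $\mu\sqrt n$). Take one regime, $M=\begin{pmatrix}-1&1\\1&-1\end{pmatrix}$, $Y^i_j=1$, and independent symmetric signs for $h^i_j$. The average of the coordinates of $x_n-X^\mu(\mu n)$ is $\mu/2$ times a sum of $2n$ independent signs. The left side of (3.7) is thus at least $\gamma(1\wedge\mu\sqrt n)$ for all $n$.

If the second agent instead takes $Y^2_j=2$, then (2.4) conserves $x^1+2x^2$. The agreed value is $(x_0^1+2x_0^2)/3$, not the initial average.

*Example* 5.2 (dependence on the switching rate). Keep unit computation times and the same noise, and take
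$$M(1)=\begin{pmatrix}-1&1\\0&0\end{pmatrix},\qquad M(2)=\begin{pmatrix}0&0\\1&-1\end{pmatrix},\qquad Q=\begin{pmatrix}-1&1\\1&-1\end{pmatrix}.$$
In both regimes, $X^1-X^2$ decays like $e^{-t}$. Therefore
$$p^1=\int_0^\infty e^{-t}I_{\{a(t)=2\}}\,dt,\qquad p^2=1-p^1.$$
For the stationary chain, the indicator has covariance $e^{-2\lambda|t-s|}/4$. So $p^1$ has mean $1/2$ and variance $1/(4(1+2\lambda))$. The drift vanishes, and in case (M),
$$C(s)=C(0)+\sqrt{\frac{1+\lambda}{1+2\lambda}}\;B(s).$$
Averaging the variances of the two fixed topologies would give $1$, while the averaged topology would give $1/2$. Neither is correct for $0<\lambda<\infty$.

*Example* 5.3 (the term $\mu\varepsilon n$). Use the matrix $M$ of Example 5.1 in both regimes, and the $Q$ of Example 5.2. Let $\zeta^i_j\in\{-1,1\}$ keep its sign with probability $3/4$, and set $h^i(x,\iota,z)=\iota z$. Let $Y^i_j\in\{1,2\}$ equal $2$ with probability $1/2+z/4$ in regime 1, and with probability $1/2$ in regime 2.

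Then $\hat h^i=\iota z$ and $\pi^i=3/2$, so $\Gamma^i(c,1,2)=1/6$ and $\Gamma^i(c,2,1)=0$. In case (F),
$$x_{\lfloor s/(\mu\varepsilon)\rfloor}\to\Big(\frac{x_0^1+x_0^2}{2}+\frac s{12}\Big)\mathbb 1\quad\text{in probability}.$$
At this horizon $\mu\sqrt n\to0$ and $\mu\varepsilon n\to s$. The second term of (3.7) therefore cannot be replaced by one of smaller order.

The drift has a simple cause. A switch out of regime 1 is more likely to fall in a long cycle. Long cycles carry positive noise, which tends to persist and is then amplified by regime 2.

## 6. Further remarks

When $\varepsilon=O(\mu)$, the horizon $\mu^{-2}$ is exact for every system covered by Theorem 4.1. When $\mu\ll\varepsilon$, the horizon $1/(\mu\varepsilon)$ is exact whenever $\bar e_\infty(C(0))\ne0$. If this drift vanishes, as it does for white noise, the approximation lasts longer, and we have not determined the next scale.

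Two extensions also remain open here: unbounded computation times, and topologies that are connected only jointly across regimes. The second would require a random replacement for the uniform estimate of Lemma 3.1.

## Appendix. Averaging over the switching process

**Lemma A.1.** *Assume* (A1), *and let $\mu,\varepsilon\to0$ with $\varepsilon/\mu\to\lambda\in[0,\infty]$. Let $\Psi_1$ and $\Psi_2$ be continuous on $\mathcal M\times\mathcal A$ and $\mathcal M^2\times\mathcal A$, and set*
$$I_1(s)=\eta\sum_{k<s/\eta}\Psi_1(\alpha_k,a_{k+1}),\qquad I_2(s)=\mu\sum_{k<s/\eta}\chi_k\Psi_2(\alpha_k,\alpha_{k+1},a_{k+1}).$$

(a) *For every initial law, $\alpha^\mu\Rightarrow a^\lambda$ in $\mathcal A$. If $\lambda<\infty$, this also holds in the Skorohod topology.*

(b) *In cases* (M) *and* (F), *locally uniformly in probability,*
$$I_1(s)\to s\sum_\iota\nu_\iota E^\lambda_\iota\Psi_1(\iota,a),\qquad I_2(s)\to s\Big(\lim\frac{\mu\varepsilon}\eta\Big)\sum_{\iota\ne\ell}\nu_\iota q_{\iota\ell}E^\lambda_\ell\Psi_2(\iota,\ell,a).$$

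(c) *In case* (S), *$\alpha_{\lfloor\cdot/\eta\rfloor}\Rightarrow\tilde\alpha$. Locally uniformly in probability, $I_2\to0$ and*
$$I_1(s)-\int_0^s\Psi_1(\alpha_{\lfloor u/\eta\rfloor},\alpha_{\lfloor u/\eta\rfloor})\,du\to0,$$
*where the second argument is read as a constant path.*

*Proof.* Since $(I+\varepsilon Q)^{\lceil1/\varepsilon\rceil}\to e^Q$, which has positive entries, Doeblin's argument gives, for small $\varepsilon>0$,

$$|(I+\varepsilon Q)^k-\mathbb 1\nu|\le Ke^{-\gamma\varepsilon k}.\tag{A.1}$$

(a) For $\lambda<\infty$, the jump chain is fixed and the scaled geometric holding times converge to exponential ones, which are infinite if $\lambda=0$. For $\lambda=\infty$, (A.1) shows that $\int_0^t(\alpha^\mu(s)-\nu)\,ds$ has second moment $O(\mu/\varepsilon)$.

(b) Here $\eta/\varepsilon\to0$. The means converge to the stated limits by (A.1), the Markov property at time $k+1$, and part (a).

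By uniform continuity, we may assume that $\Psi_1$ and $\Psi_2$ depend only on the path restricted to some interval $[0,T]$. For $I_1$, the covariance of two summands at distance $l\ge1$ is then at most
$$K\eta^2\min\{1,e^{-\gamma\varepsilon(l-T/\mu-2)}\}.$$
For $I_2$, the same bound holds with $\mu^2\varepsilon^2\le K\eta^2$ in place of $\eta^2$, because each of the two summands requires its own switch. The diagonal terms contribute at most $K\mu$ in total. Both variances are therefore at most $K\eta(T/\mu+1/\varepsilon)+K\mu$, which tends to zero.

Applying this result to $\Psi_1=\Psi_2=1$ gives monotone processes with continuous limits. Up to a constant, they dominate the increments in the general case. Hence the convergence is locally uniform.

(c) The convergence of the chain follows as in (a). The number of switches before $s/\eta$ is tight, so $I_2\to0$. Each switch makes $a_{k+1}$ differ from the constant path $\alpha_k$ on $[0,T]$ for at most $T/\mu+2$ indices $k$. Their total weight is $O(\mu)$, which proves the last assertion. ∎
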